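# A Square-Root Law for the Number of Nominal Problems in Robust Combinatorial Optimization with Separable Convex Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the nominal problems needed to solve a robust 0–1 problem whose uncertainty set is given by a fixed number $s$ of separable convex budgets. Let $\kappa$ be one plus the sum, over the $n$ items, of deviation divided by tolerance. If the optimum is unique, then $O(\kappa^{s/2})$ nominal problems suffice, up to factors polylogarithmic in $n$ and in the inverse gap to the second-best solution. For bounded deviations and independent nominal costs of bounded density, $\tilde O(n^{s/2})$ nominal problems therefore suffice on every feasible set, with any fixed probability below one. Both exponents are optimal for algorithms that see the feasible set only through a nominal solver. The known exact reductions for linear budgets guarantee $O(n^s)$.

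**Keywords:** robust combinatorial optimization; oracle complexity; smoothed analysis

## 1 Robust combinatorial optimization problem with separable budgets

Fix a nonempty set $X\subseteq\{0,1\}^n$. A *nominal problem* is $\min_{x\in X}w^\top x$ for a real vector $w$ of our choice. We access $X$ only through a solver for such problems, and we count the calls to it.

Item $j$ has a nominal cost $c_j$ and a compact convex set $P_j\subset\mathbb R_+\times[0,1]^s$ containing the origin. A point $(u,a)\in P_j$ means that the cost can rise by $u$ if the fraction $a_i$ of each budget $i$ is spent on the item. The robust problem is $Z^*=\min_{x\in X}f(x)$, where

$$f(x)=c^\top x+\max\Big\{\sum_j u_jx_j:\ (u_j,a^j)\in P_j\ \ \forall j,\quad \sum_j a^j\le \mathbf 1\Big\}.\tag{1}$$

The *deviation* $d_j$ is the largest value of $u$ in $P_j$. We scale all costs so that every $d_j\le1$.

When $s=1$ and $P_j$ is the segment from the origin to $(d_j,1/\Gamma)$, for an integer $1\le\Gamma\le n$, this is cardinality constrained uncertainty. Other segments give $s$ knapsack constraints with nonnegative coefficients. The sets $P_j=\{(u,a):0\le u\le d_j,\ (u/\sigma_j)^2\le a\le1\}$ give an axis-parallel ellipsoid intersected with a box.

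For cardinality constrained uncertainty, Bertsimas and Sim (2003) use $n+1$ nominal problems. After improvements by Park and Lee (2007) and Álvarez-Miranda et al. (2013), Lee and Kwon (2014) reached $\lceil (n-\Gamma)/2\rceil+1$. For $s$ knapsack constraints, Poss (2018) uses $O(n^s)$. The adaptive methods of Hansknecht et al. (2018) and Büsing et al. (2023) skip many nominal problems in experiments, but we know of no sublinear guarantee for them. Elbassioni (2019) gives reductions for approximate solutions. For general, nonseparable uncertainty sets, exponentially many calls are necessary (Buchheim, 2020).

Our bounds depend on how firmly each item is decided. Let $Z_j^0$ and $Z_j^1$ be the optimal robust values with $x_j$ fixed to $0$ and to $1$, taken as $\infty$ if infeasible. The *tolerance* of item $j$ is $\rho_j=|Z_j^1-Z_j^0|$. Since one of the two values equals $Z^*$,

$$x,y\in X,\ x_j\ne y_j\quad\Longrightarrow\quad \rho_j\le\max\{f(x),f(y)\}-Z^*.\tag{2}$$

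If the optimum is unique, all tolerances are positive. With $1/\infty=0$, we then put

$$\kappa=1+\sum_j\frac{d_j}{\rho_j},\qquad \bar\kappa=1+\sum_j\frac1{\rho_j},\qquad \rho=\min\{1,\rho_1,\dots,\rho_n\}.$$

Note that $\kappa\le\bar\kappa$ and $1/\rho\le\bar\kappa$.

We show that, for fixed $s$, a unique optimum can be found with $O(\kappa^{s/2}\log^{s+4}(2n/\rho))$ nominal problems, and that the exponent $s/2$ is optimal. For cardinality constrained uncertainty, a simple bisection needs only $O(\sqrt{\bar\kappa}+\log^2 2n)$. Neither algorithm knows the tolerances.

Applied to random costs, these bounds halve the exponent of $n$. The usual route, which approximates $f$ everywhere to within the gap $\rho$, does not achieve this. It leads to about $(n/\rho)^{s/2}$ problems, which is $n^s$ when $\rho$ has order $1/n$. Polynomial smoothed bounds for a single ellipsoid without a box follow from Beier et al. (2007), and Friedlander (2026) studies the stability of linear 0–1 problems under noise.

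## 2 New Results

Constants in $O(\cdot)$ depend only on $s$, and $|\cdot|$ is the Euclidean norm. The origin satisfies the budget constraints in (1) strictly, so Lagrangian duality gives $f(x)=\min_{\theta\ge0}F(x,\theta)$, where

$$F(x,\theta)=\mathbf 1^\top\theta+\sum_j\big(c_j+\psi_j(\theta)\big)x_j,\qquad \psi_j(\theta)=\max_{(u,a)\in P_j}(u-\theta^\top a).\tag{3}$$

The minimum is attained in $[0,n]^s$, because $\psi_j\ge0$ and $F(x,0)\le c^\top x+n$. We will cover this cube by regions, each of which can be ruled out with a few nominal problems. We begin with a lemma that counts the regions.

Let $W:\mathbb R^s\to\mathbb R\cup\{\infty\}$ be closed and convex, and let $v$ be interior to its domain. A *tangent* $W^v$ is an affine minorant of $W$ that is tight at $v$. Define

$$W[v,z]=W(v+z)+W(v-z)-2W(v),\qquad S(v)=\{z:W[v,z]\le1\}.$$

The set $S(v)$ is a closed, convex, symmetric neighborhood of the origin, and

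$$0\le W(v+z)-W^v(v+z)\le W[v,z].\tag{4}$$

The sets $v+S(v)$ are analogues of Macbeath regions. Lemma 1 is a version, for functions, of the packing bound of Arya et al. (2017), whose exponent goes back to Dudley (1974). Its first step adapts an argument of Ewald et al. (1970), and its last step uses the parametrization of Minty (1962).

We need two classical inequalities for convex bodies in $\mathbb R^s$. Any body $T$ satisfies $\operatorname{vol}(T-T)\le4^s\operatorname{vol}T$ (Rogers and Shephard, 1957). A symmetric body $S$ and its polar $S^\circ$ satisfy $\operatorname{vol}S\cdot\operatorname{vol}S^\circ\ge4^s/(s!)^2$ (Mahler, 1939).

**Lemma 1.** *Let $R\ge1$ and $0<\lambda\le1$, and let $v_1,\dots,v_m\in[0,1]^s$ be points at which $W$ is finite. Suppose that*

- *each $S(v_i)$ lies in the unit ball,*
- *$W(v_i+z)\le W(v_i)+\frac12$ whenever $|z|\le1/R$, and*
- *$v_i\notin v_k+\lambda S(v_k)$ whenever $k<i$.*

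*Then $m=O(\lambda^{-s}R^{s/2})$.*

*Proof.* 1. We first show that

$$u\in v+\tfrac12S(v)\quad\Longrightarrow\quad S(v)\subseteq4S(u).\tag{5}$$

Such a point $u$ is interior to the domain. Subtracting a tangent at $v$, we may assume that $0\le W\le1$ on $v+S(v)$. For $z\in S(v)$, both points $u\pm z/2$ lie in this set, so $W[u,z/2]\le2$. Convexity gives $W[u,z/4]\le1$, which proves (5).

Put $\nu=\lambda/17$. We claim that the sets $v_i+\nu S(v_i)$ are disjoint. Suppose that $u$ lies in those with indices $k<i$. By (5), $S(v_i)$ and $S(v_k)$ lie in $4S(u)$. Hence $v_k\in u+\frac12S(u)$, and (5) gives $S(u)\subseteq4S(v_k)$. Thus $v_i-v_k\in(16\nu+\nu)S(v_k)$, a contradiction.

2. Let $W^*$ be the conjugate of $W$, and put

$$A(\theta,p)=W(\theta)+W^*(p)-p^\top\theta\ge0,\qquad T_i=\{p:A(v_i,p)\le1\}.$$

Thus $p\in T_i$ exactly when $p^\top z\le W(v_i+z)-W(v_i)+1$ for all $z$. In particular, $|p|\le3R/2$ on $T_i$.

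Let $B(z)=(W-W^{v_i})(v_i+z)$ and $Y=\{z:B(z)\le\frac12\}$. If $\frac12<B(z)<\infty$, then $z/(2B(z))\in Y$ by convexity. So every $p\in\frac12Y^\circ$ satisfies $p^\top z\le\max\{\frac12,B(z)\}$ for all $z$. Therefore $T_i$ contains a translate of $\frac12Y^\circ$. Since $S(v_i)\supseteq Y\cap(-Y)$,

$$S(v_i)^\circ\subseteq\operatorname{conv}(Y^\circ\cup-Y^\circ)\subseteq Y^\circ-Y^\circ\subseteq2(T_i-T_i).$$

The two classical inequalities now give $\operatorname{vol}S(v_i)\cdot\operatorname{vol}T_i=\Omega(1)$. By step 1, the set

$$V=\bigcup_i\big(v_i+\nu S(v_i)\big)\times T_i\subset\mathbb R^{2s}$$

has volume $\Omega(\lambda^sm)$.

3. For $z\in S(v_i)$ and $p\in T_i$, we have

$$A(v_i+z,p)+A(v_i-z,p)=2A(v_i,p)+W[v_i,z]\le3.$$

So $A\le3$ on $V$, and any two points of $V$ satisfy

$$-(p-p')^\top(\theta-\theta')=A(\theta,p)+A(\theta',p')-A(\theta,p')-A(\theta',p)\le6.$$

If also $p+R\theta=p'+R\theta'$, this says that $|\theta-\theta'|\le\sqrt{6/R}$. The map $(\theta,p)\mapsto(\theta,p+R\theta)$ preserves volume, and $|p+R\theta|=O(R)$ on $V$. Fubini's theorem gives $\operatorname{vol}V=O(R^s\cdot R^{-s/2})$. Comparing with step 2 proves the lemma. □

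We first aim for an additive error $\varepsilon\in(0,1]$, without assuming a unique optimum. Put

$$r_j=\max\{\rho_j,\varepsilon\},\qquad \kappa_\varepsilon=1+\sum_j d_j/r_j,\qquad \Lambda=\log(2n/\varepsilon).$$

The next lemma removes any dependence on the sizes of the budget coefficients.

**Lemma 2.** *The cube $[0,n]^s$ can be covered by $O(\Lambda^s)$ boxes in $\mathbb R^s_+$ with the following properties. After a box is rescaled to $Q=[0,1]^s$, each $\psi_j$ agrees on $Q$ with a convex $L_j$-Lipschitz function on $\mathbb R^s$, where $\sum_jL_j/r_j\le\sqrt s\,\kappa_\varepsilon$. Moreover, each $F(x,\cdot)$ is $2n\sqrt s$-Lipschitz on $Q$.*

*Proof.* Let $t_0=\varepsilon/n$. Cover $[0,n]$ by $[0,t_0],[t_0,2t_0],[2t_0,4t_0],\dots$, and take all products of these intervals. Consider a box with side lengths $t_1,\dots,t_s\le n$, and a point $\theta$ in it.

A maximizer $(u,a)$ in (3) satisfies $\theta^\top a\le u\le d_j$. For each $i$, either $t_i\le\theta_i$ or $t_i=t_0$. Hence $t_ia_i\le\max\{d_j,t_0\}$. Adding these $s$ inequalities to $P_j$ leaves $\psi_j$ unchanged on the box. After rescaling, the modified function has Lipschitz constant $L_j=\sqrt s\max\{d_j,t_0\}$ everywhere. Both claims follow, since $\sum_jt_0/r_j\le1$ and $L_j\le\sqrt s$. □

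Within a box we use the rescaled coordinates, and $\psi_j$ denotes the Lipschitz extension. The inequality $F(x,\theta)\ge f(x)$ still holds for $\theta\in Q$.

The algorithm has a parameter $K\ge1$ and works in phases. A phase starts with a solution $\hat x$ and a bound $\underline Z\le Z^*$ such that $\gamma=f(\hat x)-\underline Z>\varepsilon$. Call $y\in X$ *improving* if $f(y)\le\underline Z+\frac34\gamma$. The phase ends when it finds an improving solution or proves that $Z^*\ge\underline Z+\frac14\gamma$.

Fix a box and let $\delta=1/(8K)$. For $\theta\in Q$, write $F(y,\theta)=H(\theta)+D(y,\theta)$, where

$$H(\theta)=F(\hat x,\theta),\qquad D(y,\theta)=\sum_j\big(c_j+\psi_j(\theta)\big)(y_j-\hat x_j).$$

Define a closed convex function on $\mathbb R^s$ by

$$\Phi(\theta)=\min\{H(\theta'):\theta'\in Q,\ |\theta'-\theta|\le\delta\},$$

with $\min\emptyset=\infty$. The slack $H-\Phi$ is large where $H$ is steep, and we will accept a correspondingly large error there. Since $0\le H-\Phi\le2n\sqrt s$ on $Q$, the cube $Q$ is the union of $O(\Lambda)$ sets

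$$Q_h=\{\theta\in Q:\ h\le H(\theta)-\Phi(\theta)+\gamma/4<2h\},\qquad h=\gamma/4,\ \gamma/2,\ \gamma,\ \dots$$

For $v\in Q_h$, choose tangents at $v$ and put

$$M(y,\theta)=\Phi^v(\theta)+\sum_{j:\hat x_j=0}\big(c_j+\psi_j^v(\theta)\big)y_j-\sum_{j:\hat x_j=1}\big(c_j+\psi_j(\theta)\big)(1-y_j).$$

We say that $\theta\in\mathbb R^s$ *passes* if

$$M(y,\theta)\ge\underline Z+\gamma/2-h\tag{6}$$

for all $y\in X$. As $M$ is affine in $y$, one nominal problem decides this. As $M$ is concave in $\theta$, the passing points form a convex set. Finally, $M\le\Phi+D$, so every passing point $\theta\in Q_h$ satisfies

$$F(y,\theta)\ge H(\theta)-\Phi(\theta)+M(y,\theta)\ge\underline Z+\gamma/4\qquad\forall y\in X.\tag{7}$$

This holds for every value of $K$.

For the analysis only, let $S(v)$ refer from now on to the function

$$W(\theta)=\frac{\Phi(\theta)}h+8\sum_j\frac{\psi_j(\theta)}{r_j}+\frac{|\theta|^2}2.$$

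**Lemma 3.** *Let $K\ge\sqrt s\,\kappa_\varepsilon$, $R=64\sqrt s\,K$ and $v\in Q_h$.*

1. *$S(v)$ lies in the unit ball, and $W(v+z)\le W(v)+\frac12$ whenever $|z|\le1/R$.*
2. *If $y\in X$ is not improving, then (6) holds for every $\theta\in v+S(v)$.*

*Proof.* 1. The last term of $W$ gives $W[v,z]\ge|z|^2$. For $|z|\le\delta$, we have $\Phi(v+z)\le H(v)\le\Phi(v)+2h$. Hence

$$W(v+z)-W(v)\le2+8K\delta+\sqrt s\le4\sqrt s.$$

By convexity, the increase is at most $\frac12$ for $|z|\le\delta/(8\sqrt s)=1/R$.

2. Let $J=\{j:y_j\ne\hat x_j\}$ and $g=\max\{f(y)-\underline Z,\gamma\}$. By (2) and $\gamma>\varepsilon$, we have $r_j\le g$ for all $j\in J$. Applying (4) to the terms of $W$ gives

$$\Phi(\theta)-\Phi^v(\theta)\le h,\qquad \sum_{j\in J}\big(\psi_j(\theta)-\psi_j^v(\theta)\big)\le g/8.$$

In particular, $\Phi(\theta)$ is finite; let $\theta'\in Q$ attain it. The function $D(y,\cdot)$ has Lipschitz constant $\sum_{j\in J}L_j\le gK$, so

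$$\Phi(\theta)+D(y,\theta)\ge F(y,\theta')-\delta gK\ge f(y)-g/8.$$

Together these give $M(y,\theta)\ge f(y)-g/4-h$. Since $y$ is not improving, $f(y)\ge\underline Z+\frac34g$. As $g\ge\gamma$, (6) follows. □

By Lemma 3, one convex function controls the error for all solutions at once. The algorithm does not know this function, but failed tests reveal enough about it.

**Lemma 4.** *If $K\ge\sqrt s\,\kappa_\varepsilon$, a phase can be completed with $O(K^{s/2}\Lambda^{s+1}\log2K)$ nominal problems.*

*Proof.* We stop as soon as the solver returns an improving solution, so assume that it never does. Put $\mu=2^{-s-1}$ and $\lambda=\mu/\sqrt s$.

1. Given $v\in Q_h$, we find a polytope of passing points that contains $v+\lambda S(v)$. We use ellipsoidal rounding, as in Grötschel et al. (1988). Maintain an ellipsoid $E\supseteq S(v)$ centered at the origin, starting with the unit ball. Let $e_1,\dots,e_s$ be its semi-axis vectors, and test the $2s$ points $v\pm\mu e_i$. If all pass, their convex hull contains $v+\lambda E$, and we are done.

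Otherwise, some tested point $v+z_0$ violates (6) for the returned solution $y$. Let $p$ be a supergradient of $M(y,\cdot)$ there. By Lemma 3, every $z\in S(v)$ satisfies

$$0<M(y,v+z)-M(y,v+z_0)\le p^\top(z-z_0).$$

By symmetry, $|p^\top z|<|p^\top z_0|$ on $S(v)$. In coordinates where $E$ is the unit ball, $S(v)$ thus lies in a central slab of half-width $\mu$. It is therefore contained in the ellipsoid with semi-axis $\sqrt2\mu$ across the slab and semi-axes $\sqrt2$ along it. We take this as the new $E$.

Each update multiplies the volume by $2^{s/2}\mu\le\frac12$. Since $S(v)$ contains the ball of radius $1/R$, we finish after $O(\log2K)$ tests.

2. For each box and each $h$, repeatedly pick a point of $Q_h$ outside the polytopes already found for $Q_h$, and apply step 1 to it. The chosen points satisfy the hypotheses of Lemma 1. So $Q_h$ is covered after $O(K^{s/2})$ choices.

There are $O(\Lambda^{s+1})$ sets $Q_h$ in all. Once they are covered, (7) proves that $Z^*\ge\underline Z+\gamma/4$. □

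We can now prove the main theorem.

**Theorem 1.** *For every fixed $s$, there are deterministic algorithms for problem (1), with no knowledge of the tolerances, that achieve the following.*

1. *For any $\varepsilon\in(0,1]$, a solution of value at most $Z^*+\varepsilon$ is found with $O\big(\kappa_\varepsilon^{s/2}\log^{s+3}(2n/\varepsilon)\big)$ nominal problems.*
2. *If the optimum is unique, it is found and proved optimal with $O\big(\kappa^{s/2}\log^{s+4}(2n/\rho)\big)$ nominal problems.*

*Proof.* 1. Start with a minimizer $\hat x$ of $c^\top x$ and with $\underline Z=c^\top\hat x$, so that $\gamma\le n$. Each phase multiplies $\gamma$ by at most $\frac34$, so $O(\Lambda)$ phases bring it down to $\varepsilon$.

Try $K=1,2,4,\dots$, abandoning a run if a phase exceeds the bound of Lemma 4 or meets a zero supergradient at a failed test. By (7), every completed run is correct. The first $K\ge\sqrt s\,\kappa_\varepsilon$ gives a completed run. Since $\kappa_\varepsilon\le1+n/\varepsilon$, we have $\log2K=O(\Lambda)$ throughout. Summing the geometric series proves the bound.

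2. For $\tau\in(0,1]$, consider the following trial. Apply part 1 with $\varepsilon=\tau$ to obtain $\hat x$. Apply it again, with the same accuracy, to

$$f'(y)=f(y)-2\tau\sum_j|y_j-\hat x_j|.$$

Up to a constant, $f'$ has the form (1), with nominal costs $c_j-2\tau(1-2\hat x_j)$. Accept if the second run also returns $\hat x$. In that case, every $y\ne\hat x$ satisfies $f(y)-2\tau\ge f'(y)\ge f(\hat x)-\tau$, so $\hat x$ is optimal.

Suppose that $\tau\le\rho/(4n)$. Then the first run returns the optimum $x^*$, and every $y\ne x^*$ satisfies

$$f'(y)-f'(x^*)\ge\tfrac12\big(f(y)-Z^*\big)>\tau.$$

So the trial accepts. The tolerances of $f'$ are at least half those of $f$, so $\kappa_\tau\le2\kappa$ in both runs.

Interleave the trials for $\tau_i=2^{-2^i}$, $i=1,2,\dots$, giving trial $i$ the fraction $2^{-i}$ of the calls. The first $i$ with $\tau_i\le\rho/(4n)$ has $2^i=O(\log(2n/\rho))$. The bound follows. □

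For cardinality constrained uncertainty, most of the logarithms can be avoided. After rescaling the multiplier, (3) becomes

$$f(x)=\min_{0\le\theta\le1}G(x,\theta),\qquad G(x,\theta)=\Gamma\theta+c^\top x+\sum_j(d_j-\theta)^+x_j.$$

Consider an interval $I=[a,b]$ of length $\Delta$. The left slope of $G(x,\cdot)$ at $b$ is

$$\sigma(x)=\Gamma-\sum_{j:d_j\ge b}x_j.$$

Lee and Kwon (2014) use the sign of this slope to skip every second nominal problem. We use its size as well. Let $U$ be the best robust value found so far, initially $\infty$. To *evaluate* $I$, solve three nominal problems:

1. Find a minimizer $x^I$ of $G(\cdot,b)$, and replace $U$ by $\min\{U,f(x^I)\}$.
2. Compute $\ell(I)=\min_{x\in X}\{G(x,b)-\Delta\sigma(x)\}$.
3. Put $w_j=c_j$ if $x_j^I=0$ and $d_j<b$, and $w_j=c_j+(d_j-a)^+$ otherwise. If $x^I$ minimizes $w^\top x$, discard $I$.

The *bisection algorithm* first evaluates $[0,1]$. While some remaining interval has $\ell(I)<U$, it replaces one with the smallest $\ell(I)$ by its two halves and evaluates them.

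**Lemma 5.** *If the bisection algorithm stops, then $U=Z^*$. If it splits $I$ and $y$ attains $\ell(I)$, then*

$$\sigma(y)\ge1,\qquad f(y)\le G(y,b)\le Z^*+\Delta\sigma(y).\tag{8}$$

*Proof.* 1. By convexity, $G(x,\theta)\ge G(x,b)-(b-\theta)\sigma(x)\ge\min\{U,\ell(I)\}$ on $X\times I$.

Suppose that $I$ is discarded. In the difference $G(x,\theta)-G(x^I,\theta)$, replace $(d_j-\theta)^+$ by its left tangent at $b$ for each $j$ with $x_j^I=0$. The result is a lower bound that is concave in $\theta$. It equals $G(x,b)-G(x^I,b)\ge0$ at $b$, and $w^\top(x-x^I)\ge0$ at $a$. Hence $G(x,\theta)\ge G(x^I,\theta)\ge U$ on $X\times I$. This proves the first claim.

2. A split interval has $\ell(I)\le Z^*$. This is clear if $U=Z^*$. If $U>Z^*$, step 1 shows that an interval containing an optimal multiplier remains and has $\ell\le Z^*$, and the algorithm chooses the smallest $\ell$. Also, $G(y,b)\ge G(x^I,b)\ge U>\ell(I)$, so the integer $\sigma(y)$ is positive. This gives (8). □

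**Theorem 2.** *Under cardinality constrained uncertainty, if the optimum is unique, the bisection algorithm finds it and stops after $O(\sqrt{\bar\kappa}+\log^22n)$ nominal problems.*

*Proof.* Let $x^*$ be the optimum. For a split interval $I$, take $y$ as in Lemma 5, and write $\sigma=\sigma(y)\le n$ and $J=\{j:y_j\ne x_j^*\}$. By (2) and (8), $\rho_j\le\Delta\sigma$ for all $j\in J$.

1. We have $\Delta\ge\rho/(2n)$. Otherwise (8) gives $G(x^I,b)<Z^*+\rho/2$. Then $x^I=x^*$, and at $b$ every other solution is worse by more than $\rho/2>n\Delta$. Each $w_j$ is within $\Delta$ of the cost of item $j$ at $b$, so $I$ would have been discarded. Thus only $O(\log(2n\bar\kappa))$ lengths occur.

2. Fix a length $\Delta$. We count the split intervals of this length other than $[0,\Delta]$. Put $I^+=(a-\Delta,b)$; each number lies in at most two of these sets. Let $q(x)$ be the number of items of $x$ with $d_j\in I^+$. The slope of $G(y,\cdot)$ on $I^+$ is at least $\sigma-q(y)$, so

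$$Z^*\le G(y,a-\Delta)\le Z^*+\Delta\sigma-2\Delta\big(\sigma-q(y)\big).$$

Hence $q(y)\ge\sigma/2$. There are two cases.

(a) Suppose that $q(x^*)<\sigma/4$. Then at least $\sigma/4$ items of $J$ have $d_j\in I^+$, so $\sum_{j:d_j\in I^+}1/\rho_j\ge1/(4\Delta)$. At most $8\Delta\bar\kappa$ intervals are of this kind.

(b) Otherwise, let $t\in\{1,2,4,\dots\}$ satisfy $t\le q(x^*)<2t$. Then $\sigma<8t$. Let $N_t$ be the number of items with $\rho_j\le8\Delta t$. We have $|J|\le N_t$, and so $|\sigma(x^*)|\le8t+N_t$.

Rank the items of $x^*$ by decreasing deviation. Those with $d_j\in I^+$ occupy $q(x^*)$ consecutive ranks starting at $\Gamma-\sigma(x^*)+1$. All these ranks are within $10t+N_t$ of $\Gamma$. Each interval uses at least $t$ ranks, and each rank is used at most twice. So at most $42+4N_t/t$ intervals have a given $t$. Moreover, $t\le n$, and summing over powers of two gives

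$$\sum_t\frac{N_t}t\le\sum_j\ \sum_{t\ge\rho_j/(8\Delta)}\frac1t\le16\Delta\bar\kappa.$$

3. Thus $O(\Delta\bar\kappa+\log2n)$ intervals of length $\Delta$ are split. There are also at most $1/\Delta$ of them. Use the first bound for $\Delta\le\bar\kappa^{-1/2}$ and the second otherwise. The total is $O(\sqrt{\bar\kappa}+\log(2n)\log(2n\bar\kappa))=O(\sqrt{\bar\kappa}+\log^22n)$. □

The isolation argument of Mulmuley et al. (1987) and Beier and Vöcking (2006) bounds $\bar\kappa$ for random costs. Below, $\tilde O$ hides a power of $\log(2n\phi/\eta)$ that depends only on $s$.

**Corollary 1.** *Fix $s$, the set $X$ and the sets $P_j$, with all $d_j\le1$. Let the costs $c_j$ be independent, with densities at most $\phi$, where $\phi\ge1$.*

1. *For any $\eta\in(0,1)$, with probability at least $1-\eta$, problem (1) is solved exactly with $\tilde O((n\phi/\eta)^{s/2})$ nominal problems.*
2. *Under cardinality constrained uncertainty, the bisection algorithm uses $O(\sqrt{n\phi\log2n})$ nominal problems in expectation.*

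*Proof.* If $\rho_j$ is finite, then $Z_j^1-Z_j^0$ is $c_j$ plus a function of the other costs. Hence $\Pr(\rho_j\le r)\le2\phi r$, and the optimum is almost surely unique. Integration gives $\mathbb E\min\{1/\rho_j,T\}\le2\phi(1+\ln(T/2\phi))$ for $T\ge2\phi$. Apply Markov's inequality to the sum of these truncated variables, with $T=2tn\phi\ln(en)$. For $t\ge1$, we obtain

$$\Pr\big(\bar\kappa-1\ge2tn\phi\ln(en)\big)\le\frac{2+\ln t}t.$$

Taking $t=(6/\eta)\ln(e/\eta)$ and applying Theorem 1 proves the first part. Integrating the tail gives $\mathbb E\sqrt{\bar\kappa}=O(\sqrt{n\phi\log2n})$, so Theorem 2 proves the second. □

The exponents above are optimal even for the simplest budgets. The next theorem applies to every algorithm, possibly randomized, that learns about $X$ only from the solver. The solver may return any optimal solution.

**Theorem 3.** *Let the items form $s$ disjoint blocks, each with its own cardinality budget $\Gamma$.*

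1. *For each integer $m\ge2$, there is a family of instances with $n=s(\Gamma-1+2m)$, unique optima and $\bar\kappa\le1+4sm^2$, with the following property. If an algorithm solves each of them within $q$ nominal problems with probability at least $\frac12$, then $q\ge\frac12m^s-1$.*
2. *Let $1\le\phi\le n$ and $\Gamma\le n/(2s)$. There are deviations in $[0,1]$ and independent uniform costs of density $\phi$ with the following property. If, for each fixed $X$, an algorithm returns an optimum within $q$ nominal problems with probability at least $\frac12$, then*
$$q\ge\tfrac14\big\lfloor\sqrt{n\phi}/(10s)\big\rfloor^s-1.$$

*Proof.* Each block has $\Gamma-1$ *forced* items with $d_j=1$, and $m$ groups of $k\ge2$ *free* items. An item in group $i$ has $d_j=i/m$. All costs are $c_j=(1-d_j)/2+\xi_j$, with $\xi_j\ge0$.

Let $Y$ consist of the solutions that take all forced items and exactly two free items from each block. The forced items contribute a constant to $f$, and a pair $\{j,j'\}$ contributes

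$$c_j+c_{j'}+\max\{d_j,d_{j'}\}=1+\xi_j+\xi_{j'}+\tfrac12|d_j-d_{j'}|.\tag{9}$$

For $g\in\{1,\dots,m\}^s$, let $Y_g$ contain the solutions whose pair in each block $b$ lies within group $g_b$. Put $X_0=Y\setminus\bigcup_gY_g$ and $X_g=X_0\cup Y_g$. The last terms in (9) sum to zero on $Y_g$, and to at least $1/(2m)$ on $X_0$.

Let the solver break ties by a fixed order of $Y$ in which $X_0$ comes first. For a cost vector $w$, choose a cheapest free item in each block, and let $g(w)$ list their groups. If $g\ne g(w)$, take a block where they differ. In any solution of $Y_g$, exchanging one free item of that block for the cheapest one gives a solution in $X_0$ of no greater cost. So the solver answers identically for $X_g$ and $X_0$.

Fix the costs and the random choices of the algorithm, and run it on $X_0$ for at most $q$ calls. This produces at most $q$ vectors $g(w)$, and an output in at most one $Y_g$. For every other $g$, the run on $X_g$ is identical. Hence, for uniformly random $g$, the algorithm outputs a member of $Y_g$ within $q$ calls with probability at most $(q+1)/m^s$.

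1. Take $k=2$ and $\xi=0$. The single member of $Y_g$ is the unique optimum in $X_g$. The $2sm$ free items have $\rho_j\ge1/(2m)$, and the forced items have $\rho_j=\infty$. The claim follows.

2. Take $m=\lfloor\sqrt{n\phi}/(10s)\rfloor$, which we may assume is at least $2$, and $k=\max\{2,\lceil24sm/\phi\rceil\}$. Then $smk\le2sm+24s^2m^2/\phi\le n/2$. So we can pad the instance to $n$ items with items that are never selected.

Let each $\xi_j$ be uniform on $[0,1/\phi]$. The two smallest values in a group have expected sum $3/((k+1)\phi)$. By Markov's inequality, these sums total at least $1/(2m)$ over the $s$ groups of $g$ with probability at most $6sm/(k\phi)\le\frac14$. Outside this event, every optimum of $X_g$ lies in $Y_g$. Thus $\frac12\le\frac14+(q+1)/m^s$. □

Table 1 places these bounds beside the earlier ones.

**Table 1: Number of nominal problems for an exact solution, with $s$ fixed**

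| Uncertainty | Result | Instances | Nominal problems |
|---|---|---|---|
| Cardinality | Bertsimas and Sim (2003) | all | $n+1$ |
| Cardinality | Lee and Kwon (2014) | all | $\lceil(n-\Gamma)/2\rceil+1$ |
| Cardinality | Theorem 2 | unique optimum | $O(\sqrt{\bar\kappa}+\log^22n)$ |
| Cardinality | Corollary 1 | random costs, in expectation | $O(\sqrt{n\phi\log2n})$ |
| $s$ knapsacks | Poss (2018) | all | $O(n^s)$ |
| $s$ separable convex budgets | Theorem 1 | unique optimum | $O(\kappa^{s/2}\log^{s+4}(2n/\rho))$ |
| $s$ separable convex budgets | Corollary 1 | random costs, probability $1-\eta$ | $\tilde O((n\phi/\eta)^{s/2})$ |
| $s$ cardinality budgets | Theorem 3 | hard families | $\Omega(\bar\kappa^{s/2})$ and $\Omega((n\phi)^{s/2})$ |

## 3 Concluding Remarks

For a fixed number of separable convex budgets and a unique optimum, each budget costs a factor $\sqrt\kappa$ in nominal problems, up to logarithms, and no smaller power of $\kappa$ suffices in general.

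Theorem 1 counts solver calls only. Its other steps take place in dimension $s$ and do not involve $X$, but we have not bounded their running time. Its cost vectors may also have negative entries. For $s\ge2$, Corollary 1 gives a bound in probability, and we leave open whether the same exponent holds in expectation.

The bisection algorithm is elementary, and all its cost vectors lie between $c$ and $c+d$. Two adjustments are useful when implementing it. First, Lemma 2 of Lee and Kwon (2014) places an optimal multiplier at or below the $(\Gamma+1)$-st largest deviation. If that deviation is positive, one may scale it to $1$ in place of the largest one, and Theorem 2 holds unchanged. Second, one may switch to their list once the number of calls reaches its length. This handles instances with several optima, keeps the bound of Theorem 2, and uses at most $n-\Gamma+O(1)$ nominal problems on every instance.
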